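# Lipschitz Bounds for ReLU Networks Using Two-Copy Quadratic Constraints on $k$ Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many neurons a quadratic constraint (QC) must couple to certify the Lipschitz constant $L$ of a ReLU network. We consider one hidden layer with $n$ inputs and $m$ neurons. We allow every valid two-copy biased QC on every group of $k$ neurons, and denote the resulting bound by $\gamma_k$. With one input, groups of four neurons are exact at every width, while groups of three are not. With two inputs, exactness can require all $m$ neurons. With four inputs, $\gamma_k/L$ can be as large as $m/(8k)$, so any fixed group size has the same worst-case order as LipSDP. Finally, for random networks with arbitrary biases, we prove that $\gamma_k/L$ equals $\sqrt{m/(n+k)}$ up to logarithmic factors.

## I. Introduction

This paper studies the number of neurons that must be analyzed jointly to obtain an accurate global Lipschitz bound. LipSDP [1] uses one incremental QC per neuron and ignores the biases. Its conservatism can grow linearly with the width, even for a single input [2]. Biertümpfel, Hu, and Seiler [3] retain the biases by analyzing two copies of the network. Extending [4], they describe all biased QCs on the two copies by $4^m$ copositivity conditions. This complete set recovers the true constant in each of their examples, whereas the cheaper multipliers from [5], [6] fail on two of them.

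A natural compromise is to impose the complete set on small groups of neurons. Grouping is used for polyhedral output bounds in [7], and for reachability with relaxed copositive QCs in [8]. The closest lower bounds we know are in [9]. They concern polyhedral relaxations and rely on information lost between layers. They do not cover a single hidden layer in which all groups are tied together by a linear matrix inequality (LMI).

We make three contributions. First, we determine the group size needed for exactness in every input dimension (Section IV-C). Second, we show that the linear loss observed in [2] for bias-independent methods persists for bias-aware QCs of any fixed group size (Section IV-D). Third, we prove a lower bound for all networks with incoherent weights (Section IV-E), and show that it is nearly sharp for random networks (Section V). The lower bounds allow exact copositivity and use no complexity assumptions.

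*Notation:* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. A subscript $S\subseteq\{1,\dots,m\}$ selects entries of a vector or rows of a matrix, and $\mathbf 1_S$ is the indicator vector of $S$. The relations $\lesssim$ and $\gtrsim$ hide positive absolute constants. Signals in the two copies carry a bar and a hat, with $\Delta u=\bar u-\hat u$ and likewise for other signals.

## II. Problem Formulation

Let $\Phi$ apply $\phi(v)=\max(v,0)$ elementwise. We consider the network $y=f(u)$ given by
$$
v=Wu+b,\qquad w=\Phi(v),\qquad y=y_0+Du+Cw. \tag{1}
$$
The matrix $W\in\mathbb R^{m\times n}$ has rows $a_i^\top$, and $C$ has columns $c_i$. We assume throughout that the $a_i$ are nonzero and the hyperplanes $\{u:a_i^\top u+b_i=0\}$ are distinct. The Euclidean Lipschitz constant of $f$ is denoted by $L$.

**Definition 1.** A *biased QC on $S$* is a polynomial $Q_S(\bar v_S,\hat v_S,\bar w_S,\hat w_S)$ of degree at most two that is nonnegative whenever $\bar w_S=\Phi(\bar v_S)$ and $\hat w_S=\Phi(\hat v_S)$.

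**Definition 2.** The bound $\gamma_k$ is the infimum of all $\gamma\ge0$ for which there are biased QCs satisfying
$$
\sum_{|S|\le k}Q_S+\|\Delta y\|^2\le\gamma^2\|\Delta u\|^2\qquad\forall\,\bar u,\hat u,\bar w,\hat w. \tag{2}
$$
Here $v=Wu+b$ is substituted in each copy, and $\Delta y=D\Delta u+C\Delta w$.

Condition (2) is the LMI of [3, Theorem 3] with a structured multiplier. By [3, Theorem 2], it requires $\binom mk4^k$ copositivity conditions of order $2k+1$. We have $\gamma_1\ge\gamma_2\ge\dots\ge L$. Our aim is to determine how fast this sequence decreases.

## III. Background

### A. Existing Multipliers

The nonnegative multipliers of [6] combine complementarity terms with products of two of the quantities $1$, $w_i$, and $w_i-v_i$. Each term involves at most two neurons. This class contains the doubly hyperdominant multipliers and those of [5]; see [6, Theorem 3]. The usual semidefinite relaxation of the copositive class in [6] adds a positive semidefinite term, which can be deleted without violating (2). Hence none of these classes certifies a bound below $\gamma_2$.

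### B. Activation Patterns

A pattern $s\in\{0,1\}^m$ is *realizable* if it is the activation pattern on a nonempty open set of inputs. There are at most $(m+1)^n$ such patterns, and
$$
L=\max_{s\text{ realizable}}\|D+C\operatorname{diag}(s)W\|.
$$
If $Wu$ has no zero entry, then both sign patterns $\pm\operatorname{sign}(Wu)$ are realizable for every bias. They occur at $\pm tu$ for large $t$.

## IV. Main Results

### A. Motivation

Consider the example $f(u)=2\phi(u+1)-4\phi(u-1)$ from [3]. Set $p_0=\Delta u-\Delta w_1$, $p_1=\Delta w_1-\Delta w_2$, and $p_2=\Delta w_2$. These are the signed lengths of the pieces into which the two kinks cut the segment from $\hat u$ to $\bar u$. Their products are therefore nonnegative, and
$$
4(\Delta u)^2-(\Delta y)^2=4p_0^2+8p_0p_1+8p_0p_2+16p_1p_2
$$
certifies $L\le2$. This certificate contains only increments. The biases enter by determining which incremental inequalities are valid. We next show that this describes every two-copy certificate.

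### B. Reduction to Increments

A *secant* is a pair $(x,d)=(\Delta u,\Delta w)$ generated by two inputs of (1). Let $\mathcal K_S$ be the cone of quadratic forms in $(x,d_S)$ that are nonnegative on all secants. Taking short secants shows that
$$
q\big(x,\operatorname{diag}(s)Wx\big)\ge0\quad\text{for all }q\in\mathcal K_S,\ x\in\mathbb R^n,\text{ and realizable }s. \tag{3}
$$
From now on, $\Delta y$ also denotes the linear map $Dx+Cd$.

**Proposition 1.** The bound $\gamma_k$ is the infimum of all $\gamma\ge 0$ for which there are $q_S\in\mathcal K_S$ satisfying
$$
\sum_{|S|\le k}q_S+\|\Delta y\|^2\le\gamma^2\|x\|^2\qquad\forall\,(x,d)\in\mathbb R^{n+m}. \tag{4}
$$

*Proof:* Suppose (2) holds, and write $\xi=(u,w)$. By averaging over the exchange of the copies, we may assume $Q_S(\bar\xi,\hat\xi)=Q_S(\hat\xi,\bar\xi)$. Let $\pi_S(\xi)=Q_S(\xi,\xi)$. Then
$$
Q_S(\bar\xi,\hat\xi)=\tfrac12\pi_S(\bar\xi)+\tfrac12\pi_S(\hat\xi)+q_S(\Delta\xi)
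$$
for a quadratic form $q_S$ in $(x,d_S)$. Indeed, in the variables $\bar\xi+\hat\xi$ and $\Delta\xi$, the remainder has degree at most two, is even in $\Delta\xi$, and vanishes at $\Delta\xi=0$.

Each $\pi_S$ is nonnegative on the graph $\{(u,\Phi(Wu+b))\}$, while (2) gives $\sum_S\pi_S\le0$ everywhere. Thus each $\pi_S$ vanishes on the graph, and $q_S\in\mathcal K_S$.

The zero set of the nonpositive quadratic $\sum_S\pi_S$ is an affine subspace containing the graph. No nontrivial affine relation holds on the graph, since each $w_i$ has a kink on its own hyperplane. Hence $\sum_S\pi_S\equiv0$, which gives (4).

Conversely, let $q\in\mathcal K_S$ and $\varepsilon>0$. With $W_S^+$ the pseudoinverse, define
$$
\tilde q(\nu,d_S)=\min_{x\in W_S^+\nu+\ker W_S}\big(q(x,d_S)+\varepsilon\|x\|^2\big).
$$
The minimization is strictly convex because $q(z,0)\ge0$ for $z\in\ker W_S$. Thus $\tilde q$ is a quadratic form. Moreover, $\tilde q(W_Sx,d_S)\ge0$ on secants, since shifting $\bar u$ within $\ker W_S$ does not change $\bar w_S$.

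For arbitrary $v_S$, put $r=(I-W_SW_S^+)(v_S-b_S)$. The vector $v_S-r$ is produced by some input, and $W_S^+r=0$. Since $\Phi$ is nonexpansive, comparison with these inputs gives a constant $K$ such that
$$
\tilde q(\Delta v_S,\Delta w_S)\ge-K\|\Delta v_S\|\,(\|\bar r\|+\|\hat r\|)
$$
whenever both copies satisfy $w_S=\Phi(v_S)$. Therefore
$$
Q_S=\tilde q(\Delta v_S,\Delta w_S)+\varepsilon\|\Delta v_S\|^2+\frac{K^2}{2\varepsilon}\big(\|\bar r\|^2+\|\hat r\|^2\big)
$$
is a biased QC on $S$. Substituting $v=Wu+b$ makes the residuals vanish, so $Q_S\le q+\varepsilon(1+\|W\|^2)\|x\|^2$. Apply this to each term of (4) and let $\varepsilon\to0$. ∎

By the S-lemma, $\mathcal K_{\{i\}}$ is generated by squares and $d_i(a_i^\top x-d_i)$. Hence $\gamma_1$ is exactly the LipSDP bound.

Our lower bounds follow the standard pseudo-expectation approach to relaxation hierarchies such as [10]. A *$k$-witness* is a linear functional $\Lambda$ on quadratic forms in $(x,d)$ that is nonnegative on all squares of linear forms and on every $\mathcal K_S$ with $|S|\le k$.

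**Lemma 1.**

(a) Every $k$-witness satisfies $\Lambda(\|\Delta y\|^2)\le\gamma_k^2\,\Lambda(\|x\|^2)$.

(b) Suppose $f=\sum_jf_j$, where $f_j$ is an affine function of $u$ and at most $k$ of the $w_i$. If $f_j$ has Lipschitz constant $L_j$ as a function of the input, then $\gamma_k\le\sum_jL_j$. In particular, $\gamma_m=L$.

*Proof:* For (a), apply $\Lambda$ to (4). For (b), discard constant terms and set $\gamma=\sum_jL_j$. The forms $\gamma(L_j\|x\|^2-\|\Delta y_j\|^2/L_j)$ are nonnegative on secants. They satisfy (4) by the Cauchy–Schwarz inequality. ∎

### C. Group Size Needed for Exactness

**Theorem 1.**

(a) If $n=1$, then $\gamma_4=L$ for every width and output dimension.

(b) For every $m\ge67$ there is a network with one input and one output such that $\gamma_3>L$.

(c) For every $n\ge2$ and $m\ge5$ there is a scalar-output network with
$$
L^2\le1+m^{-2},\qquad\gamma_k^2\ge\frac{m+k}{2k}\quad(4\le k\le m).
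$$
In particular, $\gamma_k>L$ for all $k<m$.

*Proof:* (a) Positive homogeneity and the identity $\phi(-v)=\phi(v)-v$ let us assume $w_i=\phi(u-t_i)$ with $t_1<\dots<t_m$. This only replaces $d_i$ by a combination of $d_i$ and $x$, so it preserves the group structure. Put $d_0=x$, $d_{m+1}=0$, and
$$
p_r=d_r-d_{r+1},\qquad r=0,\dots,m. \tag{5}
$$
On a secant, $p_r$ is the signed length traversed in the $r$th linear piece. Thus $p_rp_s\in\mathcal K_S$ for some $|S|\le4$. Let $g_r$ be the slope vector on that piece. Then $x=\sum_rp_r$, $\Delta y=\sum_rg_rp_r$, and
$$
L^2x^2-\|\Delta y\|^2=\sum_{r,s}(L^2-g_r^\top g_s)\,p_rp_s.
$$
All coefficients are nonnegative because $\|g_r\|\le L$. Proposition 1 gives $\gamma_4=L$.

(b) See the Appendix.

(c) It suffices to treat $n=2$, since unused inputs can be added. Take
$$
v_i=u_1+\frac{i}{m^2}u_2-i^2,\qquad y=\sum_{i=1}^m(-1)^{i+1}w_i.
$$
As $u$ varies, $v_i=R-(i-t)^2$ with arbitrary real $R$ and $t$. The realizable active sets are therefore the intervals of indices, including the empty set. An alternating sum of a nonnegative monotone sequence is bounded in magnitude by its largest term. Hence the two partial derivatives are bounded by $1$ and $1/m$, which proves the bound on $L$.

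Write $q[I]=q(e_1,\mathbf 1_I)$, where $e_1$ is the first basis vector. Since $a_i^\top e_1=1$, (3) gives $q[I]\ge0$ for $q\in\mathcal K_S$ and realizable $I$. Let $J=\{1,\dots,m'\}$, where $m'$ is the largest odd integer not exceeding $m$. Define
$$
2\Lambda(q)=q[\emptyset]+\frac1k\sum_{i=1}^m\big(q[\{i\}]-q[\emptyset]\big)+q[J].
$$
If $q\in\mathcal K_S$ with $|S|\le k$, the terms with $i\notin S$ vanish. The remaining coefficient of $q[\emptyset]$ is $1-|S|/k\ge0$, so $\Lambda(q)\ge0$.

If $q$ is a square, then $q[I]=(z_0+\sum_{i\in I}z_i)^2$ for some real $z_0,\dots,z_m$. Put $\zeta=z_0+\sum_{i\in J}z_i$. Bound $2z_0z_i+z_i^2$ below by $2z_0z_i$ for $i\in J$, and by $-z_0^2$ for the possible remaining index. For $k\ge4$, this gives
$$
2\Lambda(q)\ge\Big(1-\frac3k\Big)z_0^2+\frac2kz_0\zeta+\zeta^2\ge\Big(1-\frac3k-\frac1{k^2}\Big)z_0^2\ge0.
$$
Thus $\Lambda$ is a $k$-witness with $\Lambda(\|x\|^2)=1$ and $\Lambda(\Delta y^2)=(m+k)/(2k)$. Lemma 1 gives the bound on $\gamma_k$. Finally, $\gamma_{m-1}^2\ge1+1/(2m-2)>L^2$. ∎

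### D. Worst-Case Conservatism

The previous construction loses a factor of order $\sqrt{m/k}$. Two more inputs raise the loss to the largest possible order in $m$. The construction uses the polynomial argument behind the neighborliness of cyclic polytopes [11].

**Theorem 2.** Every network (1) satisfies $\gamma_1\le(m+1)L$. For every $n\ge4$ and $m\ge2$ there is a scalar-output network with
$$
\gamma_k\ge\frac{m}{8k}\,L>0\qquad\text{for all }k.
$$

*Proof:* Up to a constant, $f(u)=(D+CW/2)u+\sum_ic_i|v_i|/2$. The matrix $D+CW/2$ is the average of the Jacobians at two opposite realizable patterns, so its norm is at most $L$. The Jacobian jumps by $c_ia_i^\top$ across the $i$th hyperplane, so $\|c_i\|\|a_i\|\le2L$. Each of the $m+1$ terms is therefore $L$-Lipschitz, and Lemma 1(b) proves the upper bound.

For the lower bound, put $t_i=i/m$ and take
$$
v_i=u_1+t_iu_2+t_i^2u_3+t_i^3u_4-t_i^4,\qquad y=\sum_{i=1}^m(-1)^{i+1}w_i.
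$$
A quartic with leading coefficient $-1$ is positive on at most two intervals. Each of the four partial derivatives is thus bounded by $2$, and $0<L\le4$. The quartics $\eta-(t-t_i)^2(t-t_j)^2$ with small $|\eta|$, allowing $i=j$, realize every active set of size at most two.

Let $k\ge2$ and $\theta=1/(k-1)$. Let the random set $I$ contain each odd index independently with probability $\theta$, and no even index. Define $\Lambda(q)=\mathbb E\,q[I]$, with $q[I]$ as above. This functional is nonnegative on squares.

Now take $q\in\mathcal K_S$ with $|S|\le k$. Let $T$ be the set of odd indices in $S$, and let $r=|T|$. Since $q[I]$ has degree at most two in $\mathbf 1_I$,
$$
\Lambda(q)=\theta^2\sum_{\substack{i,j\in T\\ i<j}}q[\{i,j\}]+\theta\big(1-(r-1)\theta\big)\sum_{i\in T}q[\{i\}]+\Big(1-r\theta+\tbinom r2\theta^2\Big)q[\emptyset].
$$
All sets on the right are realizable, and the first two coefficients are nonnegative. The last coefficient is nonnegative for $r<k$ because $r\theta\le1$. For $r=k$ it equals $(k-2)/(2k-2)\ge0$.

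Hence $\Lambda$ is a $k$-witness, and
$$
\gamma_k\ge\sqrt{\mathbb E|I|^2}\ge\mathbb E|I|\ge\frac{m}{2(k-1)}.
$$
The case $k=1$ follows from $\gamma_1\ge\gamma_2$. ∎

### E. Networks With Incoherent Weights

The examples above use specially chosen biases. The next result holds for all biases and output weights.

**Theorem 3.** Consider a scalar-output network with $m\ge2$ and output weights $c\in\mathbb R^m$. Assume $\|a_i\|=1$ and $|a_i^\top a_j|\le1/6$ for $i\ne j$. Let $\lambda_k=\max_{|S|\le k}\|W_S\|^2$. Then
$$
\gamma_k\gtrsim\frac{\|c\|_1}{\sqrt{n\,(\lambda_k+\ln m)\ln m}}.
$$

*Proof:* We construct a witness from oscillating test functions that nearly isolate each coefficient of a QC.

*Step 1: Test functions.* Let $u$ be a standard Gaussian vector. Set $\omega=8\sqrt{\ln m}$, $\varepsilon=e^{-\omega^2/4}=m^{-16}$, and
$$
\rho_{ij}=a_i^\top a_j,\qquad\sigma_i=\operatorname{sign}(a_i^\top u),\qquad\eta_i=\sin(\omega a_i^\top u).
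$$
The Gaussian sine integral gives
$$
\kappa:=\mathbb E[\sigma_i\eta_i]=\sqrt{2/\pi}\;e^{-\omega^2/2}\int_0^\omega e^{t^2/2}\,dt\ge\frac1{2\omega}.
$$
The inequality follows by inserting the factor $t/\omega\le1$ in the integral. Consequently,
$$
\kappa^{-2}\le256\ln m,\qquad6m^4\varepsilon\le\kappa^2. \tag{6}
$$

Let $F$ be a function of $(a_l^\top u)_{l\in T}$ with $|F|\le1$. Suppose $\zeta$ has distance $\delta$ from the span of these $a_l$. Integrating over the orthogonal complement gives $|\mathbb E[e^{\mathrm i\omega\zeta^\top u}F]|\le e^{-\omega^2\delta^2/2}$.

Any four or fewer rows have Gram matrix at least $I/2$. Applying the estimate with $\zeta=a_i\pm a_j$ and $\zeta=a_i$ therefore gives, for $i\ne j$ and $\{l,r\}\ne\{i,j\}$,
$$
|\mathbb E[\eta_i\eta_j\sigma_l\sigma_r]|\le\varepsilon,\qquad|\mathbb E[\eta_i\eta_j]|\le\varepsilon,\qquad|\mathbb E[\eta_i\sigma_j]|\le\varepsilon. \tag{7}
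$$

The remaining moments $R_{ij}=\mathbb E[\sigma_i\eta_i\sigma_j\eta_j]$ form a positive semidefinite matrix. The function $\sin(\omega|t|)$ is even, so its Hermite expansion gives
$$
R_{ij}=\kappa^2+\sum_{r\ge1}\beta_{2r}^2\,\rho_{ij}^{2r}\ge\kappa^2, \tag{8}
$$
where $\beta_{2r}$ are its normalized Hermite coefficients.

For $z\in\mathbb R^m$, (6) and (7) imply $\mathbb E[(z^\top\sigma)(z^\top\eta)]\ge\kappa\|z\|^2/2$ and $\mathbb E(z^\top\eta)^2\le2\|z\|^2$. By Cauchy–Schwarz,
$$
\mathbb E(z^\top\sigma)^2\ge\kappa^2\|z\|^2/8. \tag{9}
$$

*Step 2: The functional.* Use the coordinates $h_i=2d_i-a_i^\top x$, which are the increments of $|v_i|$. For a quadratic form $q(x,h)$, let $(q_{ij})$ be the symmetric matrix of $q(0,h)$. Choose signs $\tau_i$ with $\tau_ic_i=|c_i|$, and put
$$
Y_{ij}=\tau_i\tau_j(1+\rho_{ij}^2)R_{ij}.
$$
The Schur product theorem gives $Y\succeq0$, and $Y_{ii}\le2$. With $x$ standard Gaussian and independent of $u$, define
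$$
\Lambda_0(q)=\mathbb E\,q\big(x,\operatorname{diag}(\sigma)Wx\big),\qquad
\Lambda(q)=(\lambda_k+16\kappa^{-2})\,\Lambda_0(q)+\sum_{i\ne j}q_{ij}Y_{ij}.
$$
For $q=(\alpha^\top x+z^\top h)^2$, applying (9) in each coordinate gives
$$
\Lambda_0(q)=\|\alpha\|^2+\mathbb E\Big\|\sum_iz_i\sigma_ia_i\Big\|^2\ge\kappa^2\|z\|^2/8.
$$
This compensates for the omitted diagonal of $Y$, so
$$
\Lambda\big((\alpha^\top x+z^\top h)^2\big)\ge z^\top Yz\ge0. \tag{10}
$$

*Step 3: Nonnegativity on QCs.* Take $q\in\mathcal K_S$ with $|S|\le k$. All sums in this step run over $S$. Both $\sigma$ and $-\sigma$ are realizable almost surely. Averaging (3) over them shows that
$$
H(u)=A+\sum_{l\ne r}q_{lr}\sigma_l\sigma_r\,a_la_r^\top\succeq0,
$$
where $A$ is the constant symmetric matrix of $q(x,0)+\sum_lq_{ll}(a_l^\top x)^2$. Put
$$
N=\mathbb E\operatorname{tr}H=\Lambda_0(q)\ge0,\qquad Z=\|A\|+\sum_{l\ne r}|q_{lr}|.
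$$
For distinct $i,j\in S$, (7) gives
$$
\Big|\mathbb E[\eta_i\eta_j\,a_i^\top Ha_j]-q_{ij}(1+\rho_{ij}^2)R_{ij}\Big|\le\varepsilon Z. \tag{11}
$$

We first bound the error. Since $|a_i^\top Ha_j|\le\operatorname{tr}H$, (8) and (11) give $|q_{ij}|\le\kappa^{-2}(N+\varepsilon Z)$. Taking the expectation of $H$ gives $\|A\|\le N+\sum_{l\ne r}|q_{lr}|$. Thus
$$
Z\le N+2m^2\kappa^{-2}(N+\varepsilon Z).
$$
By (6), this implies $Z\le6m^2\kappa^{-2}N$ and hence $m^2\varepsilon Z\le N$.

Now test $H$ against $g=\sum_{i\in S}\tau_i\eta_ia_i$. The diagonal terms of $g^\top Hg$ sum to at most $\operatorname{tr}(HW_S^\top W_S)\le\lambda_k\operatorname{tr}H$. Using (11) for the other terms yields
$$
0\le\mathbb E[g^\top Hg]\le(\lambda_k+1)N+\sum_{i\ne j}q_{ij}Y_{ij}\le\Lambda(q).
$$
Together with (10), this shows that $\Lambda$ is a $k$-witness.

*Step 4: The bound.* We have $\Delta y=\alpha^\top x+c^\top h/2$ for some $\alpha$. By (8) and (10),
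$$
\Lambda(\Delta y^2)\ge\tfrac14c^\top Yc\ge\tfrac14\kappa^2\|c\|_1^2,\qquad\Lambda(\|x\|^2)=n(\lambda_k+16\kappa^{-2}).
$$
Lemma 1(a) and (6) complete the proof. ∎

## V. Example: Random Networks

We now apply Theorem 3 to random weights and give a matching upper bound.

**Theorem 4.** There is an absolute constant $C_0$ with the following property. Let $m\ge2$ and $C_0\ln m\le n\le m$. Draw the $a_i$ uniformly from the unit sphere and the $c_i$ uniformly from $\{\pm1\}$, all independently. Let $D=0$ and fix any bias $b$. With probability at least $1-C_0/n$, simultaneously for $1\le k\le m$,
$$
(\ln m)^{-3/2}\sqrt{\frac m{n+k}}\ \lesssim\ \frac{\gamma_k}L\ \lesssim\ (\ln m)^{1/2}\sqrt{\frac m{n+k}}.
$$

*Proof:* The spherical cap estimate $\Pr(|a_i^\top a_j|>1/6)\le2e^{-n/72}$ gives the hypothesis of Theorem 3 with probability $1-O(1/m)$.

By [12, Theorem 5.39], there are absolute constants $C_1,C_2$ such that, for each fixed $S$ and $t\ge0$,
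$$
\Pr\big(\sqrt n\,\|W_S\|>\sqrt{|S|}+C_1\sqrt n+t\big)\le2e^{-t^2/C_2}.
$$
Take a union bound over all subsets, with $t$ a large multiple of $\sqrt{|S|\ln m}$. Take another over the at most $m^2$ intervals of indices, with $t=\sqrt n$. With probability $1-O(1/m)$,
$$
\lambda_k\lesssim1+\frac{k\ln m}n\ \text{ for all }k,\qquad\|W_S\|^2\lesssim1+\frac{|S|}n\ \text{ for all intervals }S.
$$
Theorem 3 now gives
$$
\gamma_k\gtrsim\frac m{\sqrt{n+k}\,\ln m}. \tag{12}
$$

Next condition on $W$. For a pattern $s$ and a unit vector $x$, Hoeffding's inequality gives
$$
\Pr\Big(\Big|\sum_{i\in S}c_is_i\,a_i^\top x\Big|>t\|W_S\|\Big)\le2e^{-t^2/2}.
$$
Take a union bound over the intervals $S$, the realizable patterns, and a $1/2$-net of the sphere with at most $5^n$ points. Choose $t$ to be a large multiple of $\sqrt{n\ln m}$. With probability $1-O(1/m)$, every interval subnetwork $\sum_{i\in S}c_iw_i$ has Lipschitz constant
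$$
L_S\lesssim\sqrt{(n+|S|)\ln m}.
$$
In particular, $L\lesssim\sqrt{m\ln m}$. Together with (12), this proves the lower bound.

For $k\ge n$, split the neurons into $\lceil m/k\rceil$ intervals of size at most $k$. Lemma 1(b) gives $\gamma_k\lesssim m\sqrt{(\ln m)/k}$. For $k<n$, use $q_{\{i\}}=m\big((a_i^\top x)^2-d_i^2\big)$ in (4). This gives $\gamma_k\le\sqrt m\,\|W\|\lesssim m/\sqrt n$.

It remains to show $L\gtrsim\sqrt m$. The gradients at the patterns $\pm\operatorname{sign}(We_1)$ differ by $\sum_ic_i\operatorname{sign}(a_i^\top e_1)\,a_i$. This is a sum of $m$ independent uniform unit vectors. Its squared norm has mean $m$ and variance $2m(m-1)/n$. Chebyshev's inequality gives $2L\ge\sqrt{m/2}$ with probability at least $1-8/n$. ∎

A constant-factor bound on these networks therefore requires $n+k\gtrsim m/(\ln m)^3$. The proof also identifies nearly optimal certificates. For $k<n$, LipSDP is within logarithmic factors of $\gamma_k$. For $k\ge n$, the same is true of the sum of the Lipschitz constants of disjoint blocks.

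## VI. Conclusion

This paper quantifies the accuracy lost by restricting the complete two-copy multipliers to groups of neurons. Four neurons suffice for a single input, but no proper group size suffices in general for two inputs. For fixed $k$ and $n\ge4$, the worst-case ratio is $\Theta(m)$. For random networks, the ratio is $\sqrt{m/(n+k)}$ up to logarithms. We have not determined the worst-case growth rate for $n=2,3$, its exact dependence on $k$ for $n\ge4$, or the effect of additional hidden layers.

## Appendix

### Proof of Theorem 1(b)

Take $f(u)=u+2\sum_{r=1}^m(-1)^r\phi(u-r)$. Its slopes are $(-1)^r$, so $L=1$. In the coordinates (5),
$$
x^2-\Delta y^2=4\sum_{r<s,\ r+s\text{ odd}}p_rp_s.
$$
Define $\Lambda_T(p_r^2)=T$ and, for $0\le r<s\le m$,
$$
\Lambda_T(p_rp_s)=(-1)^{r+s}+6\,[s=r+1]+\Big(2+\frac{m-s}{10}\Big)[r=0]+\Big(2+\frac r{10}\Big)[s=m].
$$
Here brackets denote indicators. There are at least $m^2/4$ pairs with $r+s$ odd. For $m\ge67$ and every $T$,
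$$
\tfrac14\Lambda_T(x^2-\Delta y^2)\le-\frac{m^2}4+10m+\frac{m^2}{10}<0.
$$
By Lemma 1(a), it suffices to show that $\Lambda_T$ is a $3$-witness for large $T$. It is positive on nonzero squares for large $T$, so only the QCs remain.

Fix $S=\{i<j<l\}$; smaller groups are contained in such a set. Let $P_1,\dots,P_4$ be the sums of $p_r$ over the index blocks $[0,i)$, $[i,j)$, $[j,l)$, and $[l,m]$. These are coordinates for $(x,d_S)$. Put $\ell_2=j-i$ and $\ell_3=l-j$, and write $q\in\mathcal K_S$ as $\sum_{\mu\le\nu}q_{\mu\nu}P_\mu P_\nu$.

Secants within one block give $q_{\mu\mu}\ge0$. The coefficient of $T$ in $\Lambda_T(q)$ is a combination of the $q_{\mu\mu}$ with positive weights. By compactness of the unit sphere in $\mathcal K_S$, it suffices to prove $\Lambda_0(q)>0$ for nonzero $q\in\mathcal K_S$ with all $q_{\mu\mu}=0$.

For such $q$, short secants across the three kinks give $q_{12},q_{23},q_{34}\ge0$. Now let $t\to\infty$ along the secants $(t,\ell_2,\ell_3,t)$, $(t,\ell_2,\ell_3,0)$, and $(0,\ell_2,\ell_3,t)$. This gives
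$$
q_{14}\ge0,\qquad\alpha:=\ell_2q_{12}+\ell_3q_{13}\ge0,\qquad\beta:=\ell_2q_{24}+\ell_3q_{34}\ge0.
$$
These six nonnegative numbers determine $q$, so at least one is positive. With $G_{\mu\nu}=\Lambda_0(P_\mu P_\nu)$,
$$
\begin{aligned}
\Lambda_0(q)={}&q_{23}G_{23}+q_{14}G_{14}+\alpha\frac{G_{13}}{\ell_3}+\beta\frac{G_{24}}{\ell_2}\\
&+\ell_2q_{12}\Big(\frac{G_{12}}{\ell_2}-\frac{G_{13}}{\ell_3}\Big)+\ell_3q_{34}\Big(\frac{G_{34}}{\ell_3}-\frac{G_{24}}{\ell_2}\Big).
\end{aligned}
$$
The alternating term contributes at most $1$ in magnitude to each $G_{\mu\nu}$. Hence $G_{23},G_{14},G_{13},G_{24}\ge1$. The mean indices of the two middle blocks differ by $(\ell_2+\ell_3)/2$, so
$$
\frac{G_{12}}{\ell_2}-\frac{G_{13}}{\ell_3}\ge\frac5{\ell_2}-\frac1{\ell_3}+\frac{\ell_2+\ell_3}{20}>\frac5{\ell_2}+\frac{\ell_2}{20}-1\ge0.
$$
The other difference is positive by the symmetry $r\mapsto m-r$. Thus $\Lambda_0(q)>0$. There are finitely many sets $S$, so a single $T$ works for all of them. ∎

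## References

[1] M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. J. Pappas, "Efficient and accurate estimation of Lipschitz constants for deep neural networks," *NeurIPS*, 2019.

[2] S. Kuang, Y. Xu, S. Sivaranjani, and X. Lin, "The multiplicative Lipschitz bound as an inductive bias," arXiv:2603.28113.

[3] F. Biertümpfel, B. Hu, and P. Seiler, "Lipschitz bounds for neural networks using a two-copy linear fractional transformation," arXiv preprint, October 2026.

[4] S. Vahedi Noori, B. Hu, G. Dullerud, and P. Seiler, "A complete set of quadratic constraints for repeated ReLU and generalizations," arXiv:2407.06888.

[5] M. Fazlyab, M. Morari, and G. J. Pappas, "Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming," *IEEE Trans. Autom. Control*, 2022.

[6] Y. Ebihara, X. Dai, V. Magron, D. Peaucelle, and S. Tarbouriech, "Local Lipschitz constant computation of ReLU-FNNs: Upper bound computation with exactness verification," arXiv:2310.11104.

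[7] G. Singh, R. Ganvir, M. Püschel, and M. Vechev, "Beyond the single neuron convex barrier for neural network certification," *NeurIPS*, 2019.

[8] E. Khalife, M. Farhood, and P.-L. Garoche, "Quadratic characterizations for reachability analysis of neural networks," arXiv:2605.20482.

[9] Y. Mao, Y. Zhang, and M. Vechev, "Expressiveness of multi-neuron convex relaxations in neural network certification," arXiv:2410.06816.

[10] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, 1990.

[11] D. Gale, "Neighborly and cyclic polytopes," *Proc. Sympos. Pure Math.*, vol. 7, 1963.

[12] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge Univ. Press, 2012.
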